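\documentclass{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\df}{\mathrm{diff}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Expansions for Robust Graph-based Two-Sample Tests]{Expansions of Every Order for Robust Graph-based Two-Sample Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The robust edge-count tests of Bai and Chu down-weight the edges of a similarity graph that meet hubs. Their $p$-values come from a central limit theorem that has no error bound and whose conditions were checked by simulation. We replace it by Edgeworth expansions of every order, uniform over convex sets, graphs, weights and sample-size ratios. The remainder depends on an effective sample size and on how close the weights are to a lattice. We then analyze both for the $k$-minimum spanning tree and the $k$-nearest neighbor graph of $N$ high-dimensional observations with independent coordinates of kurtosis $\gamma$. The effective sample size is $N^{\vartheta+o(1)}$, where $\vartheta=4/(2+\sqrt{\gamma+3})$, and the hubs make the lattice term smaller than every power of $N$. The expansion with $m$ correction terms therefore has error $N^{-(m+1)\vartheta/2+o(1)}$, and the uncorrected chi-squared approximation has error $N^{-\vartheta+o(1)}$. These exponents are exact. For normal data, $\vartheta=2\sqrt6-4\approx0.899$.
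\end{abstract}

\maketitle

\section{Introduction}

Consider two independent samples, of sizes $n_1$ and $n_2$, from distributions $F_X$ and $F_Y$ on $\R^d$. We wish to test $H_0:F_X=F_Y$ when $d$ is large, possibly much larger than $N=n_1+n_2$. Graph-based tests build a similarity graph on the pooled observations and count the edges within each sample. They were introduced by Friedman and Rafsky \cite{FR} and extended to wider classes of alternatives in \cite{CF,CC}.

In high dimensions the graph has hubs, that is, nodes of very large degree, and hubs reduce the power of these tests. Bai and Chu \cite{BC} proposed weighting each edge by the reciprocal of the larger degree of its endpoints. Their main theorem states that the weighted counts are asymptotically normal under the permutation null distribution when four conditions on the weighted graph hold. It leaves open whether actual similarity graphs meet these conditions, and how accurate an analytic $p$-value can be.

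We answer both questions. An unweighted edge count is an integer, so on a sparse graph without hubs its distribution has jumps of order $N^{-1/2}$ that no continuous approximation can follow. The weights of Bai and Chu are fractions whose denominators are degrees. We show that hubs supply so many different denominators that the jumps become negligible, and the permutation distribution can then be approximated to any power of $N$.

Section~\ref{sec:frame} recalls the tests and the known limit theorems. Section~\ref{sec:cum} bounds the cumulants of the statistics, and Section~\ref{sec:exp} gives the expansion for a general weighted graph. Section~\ref{sec:perf} finds its exact accuracy for high-dimensional data, and Section~\ref{sec:disc} closes with open problems. The proofs are in the appendices.

\section{Graph-based Testing Framework}\label{sec:frame}

\subsection{Background}

Let $G$ be a simple graph on $\{1,\dots,N\}$ with degrees $d_i$, and let $n_1,n_2\ge2$. There are two standard choices of $G$. The $k$-nearest neighbor graph ($k$-NNG) joins each observation to its $k$ nearest neighbors. The $k$-minimum spanning tree ($k$-MST) is the union of $k$ successive minimum spanning trees, each avoiding the edges of the earlier ones.

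Each edge carries a weight $w_{ij}\ge0$, and $w_{ij}=0$ for all other pairs. Put
\[
s_i=\sum_jw_{ij},\qquad \bar s=\frac1N\sum_is_i,\qquad S_1=\sum_{(i,j)\in G}w_{ij}^2,\qquad V=\sum_i(s_i-\bar s)^2 .
\]
The test statistics do not depend on the scale of the weights, so we assume throughout that $\max_is_i=1$. This holds automatically for the weights recommended in \cite{BC},
\begin{equation}\label{eq:W}
w_{ij}=1/\max(d_i,d_j),\qquad (i,j)\in G .
\end{equation}

Let $X_i=1$ if observation $i$ is in the first sample and $X_i=0$ otherwise. The symbols $\P$ and $\E$ refer to the permutation null distribution, under which $G$ is fixed and $X$ is uniform among the vectors with $n_1$ ones. Define
\begin{gather*}
R_1^w=\sum_{(i,j)\in G}w_{ij}X_iX_j,\qquad R_2^w=\sum_{(i,j)\in G}w_{ij}(1-X_i)(1-X_j),\\
R_w=\frac{(n_2-1)R_1^w+(n_1-1)R_2^w}{N-2},\qquad R_\df=R_1^w-R_2^w .
\end{gather*}
The variables $R_w$ and $R_\df$ are uncorrelated. Write $\sigma_w^2,\sigma_\df^2$ for their variances and $Z=(Z_w^R,Z_\df^R)$ for their standardized versions. The robust generalized and max-type statistics are
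\[
S_R=(Z_w^R)^2+(Z_\df^R)^2,\qquad M_R=\max(Z_w^R,|Z_\df^R|).
\]
Both tests accept $H_0$ when $Z$ lies in a convex set.

\subsection{Hubness in high-dimensional data}

Newman, Rinott and Tversky \cite{NRT} showed that, for independent coordinates, a typical point is nobody's nearest neighbor when first $N$ and then $d$ tend to infinity. Radovanovi\'c, Nanopoulos and Ivanovi\'c \cite{RNI} traced the effect to observations near the mean, which attract a large share of the edges. Under \eqref{eq:W} a hub of degree $d_i$ contributes at most $1/d_i$ to $S_1$. What matters for the null distribution is therefore the number of small hubs and the exact values of their degrees.

\subsection{Limitations of current limit theorems}\label{sec:limit}

For an edge $e$, let $A_e$ consist of the edges that meet $e$, let $B_e$ consist of the edges that meet an edge of $A_e$, and let $W(\cdot)$ denote total weight. Theorem~3 of \cite{BC} gives normal limits for $Z_w^R$ and $Z_\df^R$ if $n_1/N\to\lambda\in(0,1)$ and
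\begin{enumerate}
\item[(i)] $|G|=O(N^\alpha)$ for some $1\le\alpha<1.5$;
\item[(ii)] $V$ has the same order as $\sum_is_i^2$;
\item[(iii)] $\sum_e(w_e|A_e|)^2=o(S_1\sqrt N)$;
\item[(iv)] $\sum_ew_eW(A_e)W(B_e)=o(S_1^{3/2})$.
\end{enumerate}
Condition (ii) is written there with the symbol $\mathcal O$, and the proof uses it in the two-sided sense.

Zhu and Chen \cite{ZC} treat much denser unweighted graphs by Stein's method. The weakest conditions that we know for weighted graphs are those of Wu, Cai, Chen and Zhou \cite{WCCZ}. For comparable sample sizes, they require only that no eigenvalue of the doubly centered weight matrix and no centered row sum dominate. Athreya et al.\ \cite{Ath} characterize asymptotic normality of the unweighted count under independent labels. All of these results concern the first-order approximation.

Edgeworth expansions under sampling without replacement are classical for linear statistics \cite{BvZ,Rob}, and a one-term expansion is available for statistics with a dominant linear part \cite{BG}. They do not cover $Z_w^R$, whose linear part is zero.

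\subsection{Our Contribution}

Theorem~\ref{th:main} expands the joint distribution of $Z$ to any order, with a constant that depends only on the order. Its lowest case already gives the theorem of Bai and Chu with a rate and without conditions (i) and (iii). Theorems~\ref{th:data} and~\ref{th:rate} treat the $k$-MST and the $k$-NNG of high-dimensional data with the weights \eqref{eq:W}. They assume nothing about the realized graph, and they give the exact exponent of the error at every order. They also show that condition (iii) fails whenever the kurtosis exceeds $33$, although the normal limit still holds.

\section{Cumulants of the robust edge-count statistics}\label{sec:cum}

Put $b_i=s_i-\bar s$ and $\tilde w_{ii}=0$, and for $i\ne j$ let
\[
\tilde w_{ij}=w_{ij}-\frac{s_i+s_j}{N-2}+\frac{N\bar s}{(N-1)(N-2)} .
\]
Define $Q(X)=\sum_{i<j}\tilde w_{ij}X_iX_j$, $L(X)=\sum_ib_iX_i$ and $U=\sum_{i<j}\tilde w_{ij}^2$. The representation and the variances in the next lemma are known \cite{BC,WCCZ}.

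\begin{lemma}\label{le:rep}
We have $R_w-\E R_w=Q(X)$ and $R_\df-\E R_\df=L(X)$, and
\[
\sigma_w^2=D_NU,\qquad \sigma_\df^2=\frac{n_1n_2}{N(N-1)}V,\qquad \E(QL^2)=D_N\sum_{i,j}\tilde w_{ij}b_ib_j,
\]
where $D_N=\frac{n_1n_2(n_1-1)(n_2-1)}{N(N-1)(N-2)(N-3)}$. Moreover $\sum_j\tilde w_{ij}=0$, $\sum_j|\tilde w_{ij}|\le6$ and $|U-S_1|\le2$.
\end{lemma}

Appendix~\ref{app:rep} contains the proof. We call
\[
\nu=\min(\sigma_w^2,\sigma_\df^2)
\]
the \emph{effective sample size}. Since $V\le N$, we have $\nu\le2\min(n_1,n_2)\le N$. For $z\in\R^2$, let $\kappa_r(z)$ be the $r$th cumulant of $z\cdot Z$, and put
\[
\delta(z)=\max(|z_1|/\sigma_w,\ |z_2|/\sigma_\df)\le|z|/\sqrt\nu .
\]
From now on $\nu_0$ denotes a sufficiently large absolute constant.

\begin{theorem}\label{th:cum}
There is an absolute constant $C_0$ such that, if $\nu\ge\nu_0$,
\[
|\kappa_r(z)|\le r!\,C_0^r\,|z|^2\delta(z)^{r-2}\qquad\text{for all } r\ge3,\ z\in\R^2,
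\]
and $\E e^{iz\cdot Z}=\exp\{\sum_{r\ge2}i^r\kappa_r(z)/r!\}$ whenever $\delta(z)<1/C_0$.
\end{theorem}

The proof is in Appendix~\ref{app:cum}. Whatever the degrees and the ratio $n_1/n_2$, the cumulants of $Z$ obey the same bounds as those of a standardized sum of $\nu$ independent bounded vectors.

\section{Expansion of the null distribution}\label{sec:exp}

Define polynomials $P_j$ by the formal identity
\[
\exp\Big\{\sum_{r\ge3}\tau^{r-2}\,\frac{i^r\kappa_r(z)}{r!}\Big\}=\sum_{j\ge0}\tau^jP_j(z).
\]
The Edgeworth measure $\Psi_m$ is the signed measure on $\R^2$ whose Fourier transform is $e^{-|z|^2/2}\sum_{j=0}^mP_j(z)$. It uses the permutation moments up to order $m+2$, and $\Psi_0$ is the standard normal law. Put
\[
\Delta_m=\sup_K|\P(Z\in K)-\Psi_m(K)|,
\]
where $K$ ranges over the convex Borel subsets of $\R^2$.

We next measure how far the weights are from a lattice. Let $\langle x\rangle$ be the distance from $x$ to the nearest integer. A set of nodes is \emph{independent} if it spans no edge. An \emph{induced matching} is a set of disjoint edges whose endpoints span no other edge. Set
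\[
\mathcal A(x)=\max_{\mathcal M}\sum_{(i,j)\in\mathcal M}\langle xw_{ij}\rangle^2,\qquad
\mathcal B(x,y)=\min_{0\le\theta\le1}\max_{\mathcal I}\sum_{i\in\mathcal I}\big(\langle ys_i+\theta\rangle-|x|\big)_+^2,
\]
where $\mathcal M$ ranges over induced matchings and $\mathcal I$ over independent sets.

\begin{definition}\label{def:L}
Let $\rho=\min(n_1,n_2)/N$. The \emph{effective denominator} $\cL$ is the supremum of all $\Lambda\ge1$ such that
\begin{equation}\label{eq:L}
\rho^2\mathcal A(x)+\rho\,\mathcal B(x,y)\ge\log^2N\quad\text{whenever}\quad\frac1{\log N}\le\max(|x|,|y|)\le\Lambda .
\end{equation}
If there is no such $\Lambda$, we set $\cL=1$.
\end{definition}

This is a graph version of the non-lattice conditions in \cite{BvZ,Rob} and of the essential least common denominator of Rudelson and Vershynin \cite{RV}.

\begin{theorem}\label{th:main}
For each integer $m\ge0$ there is a constant $C_m$, depending only on $m$, such that for every weighted graph and all sample sizes with $\nu\ge\nu_0$,
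\[
\Delta_m\le C_m\Big(\nu^{-(m+1)/2}+\frac1{\cL\sqrt\nu}\Big).
\]
In particular, $\Delta_0=O(\nu^{-1/2})$ with no further condition.
\end{theorem}

The theorem applies directly to $M_R$. For $S_R$ the odd terms cancel. Let $\beta_3$ and $\beta_4$ be the averages of $\kappa_3(z)^2$ and $\kappa_4(z)$ over the unit circle. Both are $O(1/\nu)$ by Theorem~\ref{th:cum}.

\begin{corollary}\label{co:S}
If $\nu\ge\nu_0$, then uniformly in $u\ge0$, with an absolute implied constant,
\begin{multline*}
\P(S_R\le2u)=1-e^{-u}+e^{-u}\Big\{\frac{\beta_4}3\Big(u-\frac{u^2}2\Big)-\frac{2\beta_3}3\Big(u-u^2+\frac{u^3}6\Big)\Big\}\\
+O\Big(\nu^{-2}+\frac1{\cL\sqrt\nu}\Big).
\end{multline*}
\end{corollary}

Both statements are proved in Appendix~\ref{app:main}.

\begin{remark}
Theorem~\ref{th:main} contains Theorem~3 of \cite{BC}. For $e=(i,j)$ we have $W(B_e)\ge W(A_e)\ge\max(s_i,s_j)$, so
\[
1\le\sum_is_i^3=\sum_{(i,j)\in G}w_{ij}(s_i^2+s_j^2)\le2\sum_ew_eW(A_e)W(B_e).
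\]
Hence (iv) forces $S_1\to\infty$. Since $\sum_is_i^2\ge2S_1$, (ii) then forces $V\to\infty$. If $n_1/N\to\lambda\in(0,1)$, Lemma~\ref{le:rep} gives $\nu\to\infty$. Theorem~\ref{th:main} also allows $n_1/N\to0$. For the normal limit alone with comparable sample sizes, the conditions of \cite{WCCZ} are weaker than $\nu\to\infty$.
\end{remark}

\begin{remark}\label{rm:lattice}
The term involving $\cL$ cannot be dropped. Suppose that all weights are multiples of $1/q$ for an integer $q$. Then $\cL\le q$, and by Chebyshev's inequality $R_\df$ has an atom of mass at least $3/(16q\sigma_\df+4)$. A line is convex and has $\Psi_m$-measure zero, so this is a lower bound for every $\Delta_m$. For the weights \eqref{eq:W} on graphs of bounded degree, it follows that $\Delta_m\ge cN^{-1/2}$ for all $m$. Greater accuracy over convex sets is possible only if the degrees are unbounded.
\end{remark}

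\section{Performance Analysis}\label{sec:perf}

\subsection{Hubs in high-dimensional data}

We now let the graph be built from data that satisfy $H_0$.

\begin{assumption}\label{as:data}
The $Nd$ coordinates of the pooled observations are independent copies of a fixed random variable $\xi$ that has no atoms and has finite moments of all orders. The dimension satisfies $\liminf(\log d)/\log N>0$, and $n_1/N\to\lambda\in(0,1)$. For a fixed $k\ge1$, the graph is the Euclidean $k$-MST or $k$-NNG, with the weights \eqref{eq:W}.
\end{assumption}

There is no upper bound on $d$. Let $\gamma>1$ be the kurtosis of $\xi$, that is, its fourth central moment divided by its squared variance. Put
\[
\vartheta=\frac4{2+\sqrt{\gamma+3}}\in(0,1).
\]
The quantities $\nu$, $\cL$ and $\Delta_m$ are now functions of the data. We write $o_p(1)$ for a term that tends to zero in probability over the data.

\begin{theorem}\label{th:data}
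Under Assumption~\ref{as:data}:
\begin{enumerate}
\item[(a)] each of $\sum_Gw_{ij}$, $S_1$, $\sum_Gw_{ij}^3$, $V$ and $\nu$ equals $N^{\vartheta+o_p(1)}$;
\item[(b)] with probability tending to one, $\cL\ge2^{\log^2N-1}$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:data} gives the proof. The main step is to find many small hubs whose degrees can be resampled independently over a run of consecutive integers. Such a run has a very large least common multiple.

\subsection{Calibration under the null hypothesis}

By part (b), the second term in Theorem~\ref{th:main} is smaller than every power of $N$. The first term gives the true exponent.

\begin{theorem}\label{th:rate}
Under Assumption~\ref{as:data}, for every fixed $m\ge0$,
\[
\Delta_m=N^{-(m+1)\vartheta/2+o_p(1)} .
\]
Moreover,
\[
\sup_x|\P(S_R\le x)-\P(\chi_2^2\le x)|=N^{-\vartheta+o_p(1)} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:rate}. Table~\ref{tab:exp} lists the exponent for three coordinate distributions.

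\begin{table}[ht]
\caption{Exponent of the error of the chi-squared approximation.}\label{tab:exp}
\begin{tabular}{lccc}
\hline
Coordinates & uniform & normal & standard log-normal\\
\hline
$\gamma$ & $1.8$ & $3$ & $113.9$\\
$\vartheta$ & $0.954$ & $0.899$ & $0.312$\\
\hline
\end{tabular}
\end{table}

For the weights \eqref{eq:W} we have $w_e|A_e|\ge1$, so condition (iii) of Section~\ref{sec:limit} requires $S_1/\sqrt N\to\infty$. By Theorem~\ref{th:data} it fails when $\vartheta<1/2$, that is, when $\gamma>33$. Standard log-normal data are thus outside the scope of the theorem in \cite{BC}, while Theorem~\ref{th:rate} still gives accuracy to any power of $N$.

\section{Discussion}\label{sec:disc}

Degree weights were introduced to protect the power of graph-based tests against hubs. Our results show that they also affect calibration. With bounded degrees the error $\Delta_m$ never falls below the order $N^{-1/2}$. With the hubs of high-dimensional data, each further cumulant gains a factor $N^{-\vartheta/2+o_p(1)}$.

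Several questions remain. We have not quantified the $o_p(1)$ terms, and they may be substantial at practical sample sizes. Theorem~\ref{th:main} holds for every graph, but our estimates of $\nu$ and $\cL$ use independent coordinates with all moments and a fixed $k$. It would be useful to have them for correlated coordinates, polynomial tails and growing $k$.

\appendix

\section{Proof of Lemma \ref{le:rep}}\label{app:rep}

We have $R_\df=\sum_Gw_{ij}(X_i+X_j-1)$ and $R_w=R_1^w-\frac{n_1-1}{N-2}R_\df$. Up to additive constants, therefore,
\begin{equation}\label{eq:raw}
R_w=\sum_{(i,j)\in G}w_{ij}X_iX_j-\frac{n_1-1}{N-2}\sum_is_iX_i,\qquad R_\df=\sum_is_iX_i .
\end{equation}
Since $\sum_{i<j}(s_i+s_j)X_iX_j=(n_1-1)\sum_is_iX_i$, these differ from $Q$ and $L$ by constants. Direct summation gives $\sum_j\tilde w_{ij}=0$, and hence $\E Q=\E(X_iQ)=0$. Also $\E L=0$.

Fix $i\ne j$. The entries of $\tilde w$ sum to $-2\tilde w_{ij}$ over the pairs that share one node with $\{i,j\}$, and to $\tilde w_{ij}$ over the pairs disjoint from it. Thus
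\[
\E(X_iX_jQ)=\tilde w_{ij}\,\E\{X_1X_2(1-X_3)(1-X_4)\}=D_N\tilde w_{ij}.
\]
This gives $\E Q^2$ and $\E(QL^2)$, and $\E L^2$ is the usual variance of a sample sum. The last two bounds follow from $0\le s_i\le1$, $N\ge4$ and
\[
U=\sum_{i<j}\tilde w_{ij}w_{ij}=S_1-\frac{\sum_is_i^2}{N-2}+\frac{(N\bar s)^2}{2(N-1)(N-2)} .
\]

\section{Proof of Theorem \ref{th:cum}}\label{app:cum}

We show that the moment generating function has no complex zeros near the origin, and we bound it on the real axis. Passing from such a zero-free region to cumulants is a known method; see \cite{LPRS}. The induction for Lemma~\ref{le:zero} is in the style of \cite{BB,BDP}, and the coupling for Lemma~\ref{le:mgf} is H\'ajek's \cite{Haj}. Constants in this appendix are absolute.

\begin{lemma}\label{le:zero}
Let $F(x)=\sum_ic_ix_i+\sum_{i<j}B_{ij}x_ix_j$ have complex coefficients, with $B$ symmetric and $|c_i|+\sum_{j\ne i}|B_{ij}|\le1/100$ for all $i$. For $0\le l\le N$, the average $\Xi_l$ of $e^{F(x)}$ over the $x\in\{0,1\}^N$ with $l$ ones is nonzero.
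\end{lemma}

\begin{lemma}\label{le:mgf}
There are $c,C>0$ such that, if $\nu\ge\nu_0$ and $x,y\in[-c,c]$, then $\log\E e^{xQ+yL}\le C(x^2\sigma_w^2+y^2\sigma_\df^2)$.
\end{lemma}

Fix $z\ne0$ and put $R=c'/\delta(z)$ with $c'$ small. By Lemmas~\ref{le:rep} and~\ref{le:zero}, the function $h(\omega)=\log\E e^{\omega z\cdot Z}$, with $h(0)=0$, is analytic on $|\omega|\le R$. By Lemma~\ref{le:mgf},
\[
\operatorname{Re}h(\omega)\le h(\operatorname{Re}\omega)\le CR^2|z|^2
\]
on this disc. The Borel--Carath\'eodory inequality bounds the $r$th Taylor coefficient of $h$ by $2R^{-r}\sup\operatorname{Re}h$. Hence $|\kappa_r(z)|/r!\le2C|z|^2R^{2-r}$. If $R>1$, the Taylor series converges at $\omega=i$. This proves the theorem.

\subsection{Proof of Lemma \ref{le:zero}}

We prove by induction on $N$ that
\[
\Xi_l\ne0,\qquad\Big|\frac{\partial\log\Xi_l}{\partial c_i}\Big|\le2,\qquad\Big|\frac{\Xi_{l+1}}{\Xi_l}-1\Big|\le\frac1{10},
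\]
the last for $l<N$. The case $N=0$ is trivial.

For $0\le l<N$ and $\tau\in[0,1]$, let $\Xi_l^i(\tau)$ be the average of $e^F$ when $x_i=\tau$ and the other coordinates contain $l$ ones. Setting $x_i=\tau$ replaces $c_j$ by $c_j+\tau B_{ij}$ and removes $B_{ij}$, so it preserves the hypothesis. By induction, $\Xi_l^i(\tau)\ne0$ and
\[
\Big|\frac{d}{d\tau}\log\Xi_l^i(\tau)\Big|\le|c_i|+2\sum_{j\ne i}|B_{ij}|\le\frac1{50}.
\]
Therefore
\begin{equation}\label{eq:flip}
|\Xi_l^i(1)/\Xi_l^i(0)-1|\le1/40 .
\end{equation}
For $0<l<N$ we have
\[
\Xi_l=\frac lN\,\Xi_{l-1}^i(1)+\Big(1-\frac lN\Big)\Xi_l^i(0).
\]
By \eqref{eq:flip} and the third inductive claim,
\[
|\Xi_{l-1}^i(1)/\Xi_l^i(0)-1|\le\tfrac{10}9\big(\tfrac1{40}+\tfrac1{10}\big)<\tfrac17 .
\]
So $\Xi_l\ne0$, and both $|\Xi_l^i(0)|$ and $|\Xi_{l-1}^i(1)|$ are at most $2|\Xi_l|$. For $l=0$ or $l=N$ only one of these terms is present, and it equals $\Xi_l$. The second claim follows because $\partial\Xi_l/\partial c_i=(l/N)\Xi_{l-1}^i(1)$. Finally,
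\[
\Xi_{l+1}-\Xi_l=\frac1N\sum_i\{\Xi_l^i(1)-\Xi_l^i(0)\},
\]
and by \eqref{eq:flip} this has modulus at most $|\Xi_l|/20$.

\subsection{Proof of Lemma \ref{le:mgf}}

Put $p=n_1/N$ and $v=p(1-p)$. Let $n'\sim\mathrm{Bin}(N,p)$ be independent of $X$. Form $X'$ from $X$ by deleting or adding uniformly chosen ones until there are $n'$ of them. The coordinates of $X'$ are independent Bernoulli($p$) variables.

Neither $Q$ nor $L$ changes when a constant is added to all coordinates. In particular $Q(1-X)=Q(X)$ and $L(1-X)=-L(X)$. It follows that $\E\{L(X')\mid X\}=\lambda_1L(X)$ and $\E\{Q(X')\mid X\}=\lambda_2Q(X)$, where, in terms of falling factorials,
\[
\lambda_j=\E\Big[\frac{(n')_j}{(n_1)_j};\ n'\le n_1\Big]+\E\Big[\frac{(N-n')_j}{(n_2)_j};\ n'>n_1\Big].
\]
We have $\E|n'-n_1|\le\min(n_1,n_2)^{1/2}$ and $\min(n_1,n_2)\ge\nu_0/2$, so $\lambda_1,\lambda_2\ge1/2$. Put $\zeta_i=X_i'-p$ and $F=xQ(\zeta)/\lambda_2+yL(\zeta)/\lambda_1$. Jensen's inequality gives $\E e^{xQ(X)+yL(X)}\le\E e^F$.

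Write $F=\sum_i\zeta_iH_i$, where
\[
H_i=\frac y{\lambda_1}b_i+\frac x{\lambda_2}\sum_{j<i}\tilde w_{ij}\zeta_j,\qquad\text{and let}\quad f=\sum_iH_i^2 .
\]
For small $c$ we have $|H_i|\le1/2$. The matrix of the affine map $\zeta\mapsto H$ then also has absolute row and column sums at most $1/2$, and so has operator norm at most $1/2$. Since $e^u\le1+u+u^2$ for $|u|\le1$, successive conditioning gives $\E e^{2F-4vf}\le1$. By the Cauchy--Schwarz inequality, $\E e^F\le(\E e^{4vf})^{1/2}$.

Let $f_j$ be the minimum of $f$ over the two values of $\zeta_j$. Since $f$ is convex, $\sum_j(f-f_j)^2\le|\nabla f|^2\le f$. A nonnegative function of independent variables with $\sum_j(f-f_j)^2\le f$ satisfies $\log\E e^{uf}\le2u\E f$ for $0\le u\le1$ \cite[Theorem~6.19]{BLM}. Taking $u=4v$, we obtain
\[
\log\E e^F\le4v\,\E f=4\Var F\le16(x^2v^2U+y^2vV).
\]
By Lemma~\ref{le:rep}, $v^2U\le4\sigma_w^2$ and $vV\le\sigma_\df^2$, which completes the proof.

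\section{Proof of Theorem \ref{th:main}}\label{app:main}

Let $\phi(z)=\E e^{iz\cdot Z}$, and let $c_1\in(0,1)$ be a small absolute constant. Other constants may depend on $m$. By Theorem~\ref{th:cum}, the coefficients of $P_j$ are $O(\nu^{-j/2})$. Put $m'=2m+1$. The total variation of $\Psi_{m'}-\Psi_m$ is $O(\nu^{-(m+1)/2})$, so it suffices to prove the stated bound for $\Delta_{m'}$. Set
\[
T=c_1\sqrt\nu\,\min(\cL,\nu^{m/2}).
\]

\emph{Low frequencies.} Suppose that $\delta(z)\le c_1$, and put
\[
H(\tau)=\sum_{r\ge3}\tau^{r-2}i^r\kappa_r(z)/r! .
\]
By Theorem~\ref{th:cum}, $\phi(z)=e^{-|z|^2/2+H(1)}$. On $[0,1]$ we have $|H|\le|z|^2/4$ and $|H^{(j)}|\le C|z|^2\delta(z)^j$ for $1\le j\le m'+1$. Taylor's formula for $e^{H(\tau)}$ gives
\begin{equation}\label{eq:low}
|\phi(z)-\widehat\Psi_{m'}(z)|\le C\nu^{-(m+1)}(1+|z|)^{3m'+3}e^{-|z|^2/4}.
\end{equation}

\emph{High frequencies.} Suppose that $\delta(z)>c_1$ and $|z|\le T$. This can happen only if $\cL>1$. Put $x=z_1/(2\pi\sigma_w)$ and $y=z_2/(2\pi\sigma_\df)$. Since $N\ge\nu_0$, we have $1/\log N\le\max(|x|,|y|)<\cL$, so the inequality in \eqref{eq:L} holds.

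Let $X'$ have independent Bernoulli($n_1/N$) coordinates. Their sum equals its mode $n_1$ with probability at least $1/(N+1)$. Write the indicator of this event as a Fourier integral and use \eqref{eq:raw}. This gives $|\phi(z)|\le(N+1)\sup_\theta|\E e^{2\pi iF_\theta}|$, where
\[
F_\theta=x\sum_{(i,j)\in G}w_{ij}X_i'X_j'+\sum_i\Big(ys_i+\theta-x\frac{n_1-1}{N-2}s_i\Big)X_i' .
\]
We factorize the expectation by conditioning, as in \cite{DT}. For any real random variable $Y$, let $2\pi\psi$ be an argument of $\E e^{2\pi iY}$. Then
\begin{equation}\label{eq:phase}
1-|\E e^{2\pi iY}|=\E\{1-\cos2\pi(Y-\psi)\}\ge8\,\E\langle Y-\psi\rangle^2 .
\end{equation}

First condition on the labels outside an induced matching. Up to a constant, $F_\theta$ becomes a sum of independent terms, one for each edge $(i,j)$ of the matching. Each term has four outcomes, each of probability at least $\rho^2$, and the alternating sum of its four values is $xw_{ij}$. One of the values is therefore at distance at least $\langle xw_{ij}\rangle/4$ from $\psi$ modulo $1$. By \eqref{eq:phase}, $|\E e^{2\pi iF_\theta}|\le e^{-\rho^2\mathcal A(x)/2}$.

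Next condition on the labels outside an independent set. Then $F_\theta$ is affine in the remaining labels, and the coefficient of $X_i'$ is
\[
ys_i+\theta+x\sum_jw_{ij}\Big(X_j'-\frac{n_1-1}{N-2}\Big).
\]
This is within $|x|$ of $ys_i+\theta$. By \eqref{eq:phase}, $|\E e^{2\pi iF_\theta}|\le e^{-2\rho\mathcal B(x,y)}$. Together with \eqref{eq:L}, the two bounds give
\[
|\phi(z)|\le(N+1)e^{-(\log^2N)/4}.
\]
The region under consideration has area $O(N^{m+1})$. It lies in $\{|z|\ge c_1\sqrt\nu\}$, over which the integral of $|\widehat\Psi_{m'}|$ is $O(e^{-c\nu})$. Combining these facts with \eqref{eq:low} and $\nu\le N$ yields
\begin{equation}\label{eq:L1}
\int_{|z|\le T}|\phi(z)-\widehat\Psi_{m'}(z)|\,dz\le C\nu^{-(m+1)} .
\end{equation}

\emph{Smoothing.} Let $\mu$ be the law of $Z$ minus $\Psi_{m'}$. Fix a random vector with finite second moment whose characteristic function vanishes outside the unit disc, and let $\Gamma_T$ be the law of this vector divided by $T$. The $h$-neighborhood of the boundary of a convex set has $|\Psi_{m'}|$-measure at most $Ch$. The smoothing inequality for convex sets \cite[Sections~3 and~11]{BR} therefore reads
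\[
\sup_K|\mu(K)|\le C\|\mu*\Gamma_T\|_{\mathrm{TV}}+C/T .
\]
By \eqref{eq:L1}, the density of $\mu*\Gamma_T$ is bounded by $C\nu^{-(m+1)}$. Its variation on the centered disc of radius $\nu^{(m+1)/4}$ is thus $O(\nu^{-(m+1)/2})$. The same bound holds outside the disc, because $|\mu|*\Gamma_T$ has bounded second moment. This proves the theorem.

\subsection{Proof of Corollary \ref{co:S}}

Apply Theorem~\ref{th:main} with $m=3$ to a centered disc. The measure of the disc does not change when $\Psi_3$ is averaged over rotations. The polynomials $P_1$ and $P_3$ are odd, and $P_2=\kappa_4/24-\kappa_3^2/72$. The averaged measure therefore has Fourier transform
\[
e^{-|z|^2/2}\big(1+\beta_4|z|^4/24-\beta_3|z|^6/72\big).
\]
In the plane, $|z|^{2j}e^{-|z|^2/2}$ is the transform of $2^jj!\,L_j(|x|^2/2)$ times the standard normal density, where $L_j$ is the $j$th Laguerre polynomial. The formula now follows from $\int_0^uL_j(v)e^{-v}dv=e^{-u}\{L_{j-1}(u)-L_j(u)\}$.

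\section{Proof of Theorem \ref{th:data}}\label{app:data}

We may assume that $\xi$ has mean $0$ and variance $1$. We write $\Pr$ for probabilities over the data, and ``whp'' for ``with probability tending to one''. A nonzero polynomial in independent atomless variables is almost surely nonzero, so all interpoint distances are distinct. Put
\[
\beta=\frac{\sqrt{\gamma-1}}2,\qquad t=\sqrt{1+\beta^2},\qquad a_*=\frac{t-1}\beta,\qquad a_\circ=\frac\beta t .
\]
Then $0<a_*<a_\circ<1$, $\ 1-a_*^2=2/(t+1)=\vartheta$, and $a_\circ^2+t^{-2}=1$. With $\ell=\sqrt{2\log N}$, define
\[
a(y)=\frac{d-|y|^2}{\ell\sqrt{(\gamma-1)d}},\qquad g(y,y')=\frac{y\cdot y'}{\ell\sqrt d}.
\]
For observations $Y_i,Y_j$ write $a_i=a(Y_i)$ and $g_{ij}=g(Y_i,Y_j)$, and put
\[
u_{ij}=\beta a_j+g_{ij},\qquad c_{ij}=\beta a_i+u_{ij}.
\]
Since $|Y_i-Y_j|^2=2d-2\ell\sqrt d\,c_{ij}$, shorter edges have larger $c_{ij}$. The nearest neighbors of $i$ are the points $j$ with the largest $u_{ij}$.

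Fix a small $\eps>0$. The constants $c,C>0$ below do not depend on $\eps$. We say that there is an \emph{arc} $i\to j$ if $u_{ij}>t-\eps$.

Call a family of vectors \emph{regular} if each member $y$ satisfies
\[
\max_l|y_l|\le d^{1/20},\qquad\Big|\sum_ly_l\Big|\le d^{3/4},\qquad\big||y|^2-d\big|\le d^{3/4},
\]
and $|y\cdot y'|\le d^{3/4}$ for distinct members. By the Markov and Rosenthal inequalities, $2N$ independent observations are regular with probability $1-O(N^{-r})$ for every $r$. Whenever we condition on some observations, we discard the event that they are not regular.

\begin{lemma}\label{le:md}
Let $0\le j\le3$, let $\Gamma\subset\R^{1+j}$ be convex with nonempty interior, and let $Y$ be an observation. Then
\[
\Pr\{(a(Y),g(y_1,Y),\dots,g(y_j,Y))\in\Gamma\}=N^{-\inf_{v\in\Gamma}|v|^2+o(1)},
\]
uniformly over regular families $y_1,\dots,y_j$ and over bounded translates of $\Gamma$.
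\end{lemma}

\begin{lemma}\label{le:edges}
The following hold whp.
\begin{enumerate}
\item[(a)] If $j$ is one of the $k$ nearest neighbors of $i$, then $i\to j$.
\item[(b)] The $k$ successive minimum spanning trees exist. For all $i\ne j$, every edge $e$ on the path from $i$ to $j$ in the $r$th tree satisfies
\[
c_e>\beta\min(a_i,a_j,a_\circ)+t-r\eps/k .
\]
\item[(c)] In the $k$-NNG and in the $k$-MST, each edge $(i,j)$ with $\min(a_i,a_j)\le a_\circ$ is an arc in at least one direction.
\end{enumerate}
\end{lemma}

To vary the degrees, we generate the sample in two stages. Draw $2N$ independent observations, arranged in $N$ ordered pairs. Then let independent fair coins select one point from each pair. The selected points form the sample, and arcs are defined among all $2N$ points. Put $D=N^{10\eps}$ and $J=\lceil D^7\rceil$. We use the following terms.
\begin{itemize}
\item The first point of one of the first $\lfloor N/2\rfloor$ pairs is \emph{central} if it satisfies $3\eps\le\beta(a-a_*)\le4\eps$. The first $J$ central points are the \emph{centers}.
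\item The first point of one of the remaining pairs is a \emph{satellite} of the center $h$ if it lies in
\[
\mathcal R_h=\{y:\ |a(y)|\le\eps,\ 1-2\eps\le g(y,Y_h)\le1\}.
\]
The satellites and their partners in the pairs are the \emph{outer} points.
\item A center is \emph{good} if it is the nearest of all $2N$ points to at least $N^{2\eps}$ of its satellites.
\end{itemize}

\begin{lemma}\label{le:stars}
The following hold whp.
\begin{enumerate}
\item[(a)] There are at least $N^{\vartheta-C\eps}\ge J$ central points, and each lies on at most $D$ arcs.
\item[(b)] No arc ends at an outer point. Each satellite has a unique center, and the only arcs among centers and outer points go from a satellite to its center.
\item[(c)] No point other than a center receives arcs from two outer points.
\item[(d)] Every outer point $v$ has $a_v\le a_*/4$, and every arc $v\to j$ from it has $a_j\ge a_*$ and $u_{vj}\le t+\beta a_*/4$.
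\item[(e)] The first center is good, and so are at least half of the centers.
\end{enumerate}
\end{lemma}

We now prove the theorem, working on the events of Lemmas~\ref{le:edges} and~\ref{le:stars}.

\emph{Step 1: outer points can be deleted.} We claim that a selected outer point $v$ has degree $k$, that it is joined to its nearest sample point, and that all its edges are arcs leaving $v$. We also claim that deleting any set of outer points from $G$ leaves the $k$-NNG, respectively the $k$-MST, of the remaining points.

For the $k$-NNG this follows from Lemmas~\ref{le:edges}(a) and~\ref{le:stars}(b), which show that $v$ is not among the $k$ nearest neighbors of any point.

For the $k$-MST, the edges at $v$ are arcs leaving $v$ by Lemmas~\ref{le:edges}(c) and~\ref{le:stars}(b),(d). Suppose that one tree contains two of them, $(v,j)$ and $(v,j')$. They form the tree path from $j$ to $j'$, and $a_j,a_{j'}\ge a_*$. Lemma~\ref{le:edges}(b) then gives $c_{vj}>\beta a_*+t-\eps$. But Lemma~\ref{le:stars}(d) gives $c_{vj}\le t+\beta a_*/2$, a contradiction. So $v$ is a leaf of each tree, and the first tree contains the shortest edge at $v$. Deleting leaves from a minimum spanning tree gives the minimum spanning tree of the remaining nodes. Applying this to each tree in turn proves the claim.

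\emph{Step 2: proof of part (a).} By Lemma~\ref{le:edges}(c), every edge meets the set of sample points $j$ that have $a_j\ge a_*$ or receive an arc. By Lemma~\ref{le:md}, the expected number of points with $a_j\ge a_*$ is $N^{\vartheta+o(1)}$. On the set $\{a\le a_*,\ \beta a+g\ge t-\eps\}$, the minimum of $a^2+g^2$ is attained at $(a_*,1-\eps)$. Indeed, without the first constraint the minimizer has $a=a_\circ(1-\eps/t)>a_*$. The expected number of arcs $i\to j$ with $a_j\le a_*$ is therefore at most $N^{\vartheta+2\eps+o(1)}$. Since $s_j\le1$ for all $j$, Markov's inequality gives $\sum_Gw_{ij}\le N^{\vartheta+3\eps}$ whp.

For the lower bound, call a central point \emph{exceptional} if it is selected but lies on no edge of weight at least $1/D$. The first center is whp good, and then whp some satellite to which it is nearest is selected. By Step~1, Lemma~\ref{le:edges}(c) and Lemma~\ref{le:stars}(a), the first center is whp not exceptional. Given their indices, the central points are exchangeable, so only a fraction $o_p(1)$ of them are exceptional. Whp at least a third of them are selected. Hence $G$ has at least $N^{\vartheta-C\eps}$ edges of weight at least $1/D$. After increasing $C$, we have whp
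\[
N^{\vartheta-C\eps}\le\sum_Gw_{ij}^3\le S_1\le\sum_Gw_{ij}\le N^{\vartheta+3\eps}.
\]
As $\eps$ is arbitrary, these three sums are $N^{\vartheta+o_p(1)}$. Next,
\[
2S_1-N\bar s^2\le V\le N\bar s=2\sum_Gw_{ij},
\]
and $N\bar s^2=N^{2\vartheta-1+o_p(1)}$ is of smaller order because $\vartheta<1$. This gives the statement for $V$, and Lemma~\ref{le:rep} gives it for $\sigma_w^2$, $\sigma_\df^2$ and $\nu$.

\emph{Step 3: independent degrees.} Let $q=\lceil\log^2N\rceil$. For each good center $h$, consider the satellites to which $h$ is nearest. Without looking at the coins, choose one of them, $v_h$, and $2q^2$ others. Call the pairs containing these $2q^2$ others \emph{free}. Condition on all $2N$ points and on the coins of all pairs that are not free. Let $\mathcal H$ be the set of good centers $h$ for which both $h$ and $v_h$ are selected. Whp $|\mathcal H|\ge J/10$.

Let $G_0$ be the similarity graph of the selected points from the pairs that are not free, and let $d_j^0$ be its degrees. For $h\in\mathcal H$, let $r_h$ be the sum of $1/d_j^0$ over the neighbors $j\ne h$ of $v_h$ in $G_0$. These objects are fixed by the conditioning. Let $K_h$ be the number of selected satellites of $h$ in free pairs. Conditionally, the $K_h$ are independent $\mathrm{Bin}(2q^2,1/2)$ variables.

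All degrees in $G$ are at least $k$. By Step~1 and Lemma~\ref{le:stars}(b),(c), no point of a free pair is adjacent to a neighbor $j\ne h$ of $v_h$. The points of free pairs that are adjacent to $h$ are exactly those counted by $K_h$. Thus
\begin{equation}\label{eq:deg}
d_h=d_h^0+K_h,\qquad w_{v_hh}=1/d_h,\qquad s_{v_h}=1/d_h+r_h\qquad(h\in\mathcal H).
\end{equation}
By Lemmas~\ref{le:edges}(c) and~\ref{le:stars}(b), the edges $(v_h,h)$ form an induced matching and the $v_h$ form an independent set. By Lemma~\ref{le:stars}(a), $d_h^0+2q^2\le D$. We may therefore restrict to conditionings for which $G_0$ exists and this last inequality holds.

In the next step we estimate probabilities for the numbers $d_h^0+K_h$ without conditioning on the event of Lemma~\ref{le:edges}, and we intersect with that event afterwards.

\emph{Step 4: proof of part (b).} We use an elementary fact. Suppose that some positive integers, each at most $B$, have least common multiple at least $2^q$. If $0<\eta_0\le1/2$ and $\eta_0\le|x|\le2^{q-1}$, then one of them, $n$, satisfies
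\begin{equation}\label{eq:lcm}
\langle x/n\rangle\ge\eta_0/B .
\end{equation}
Otherwise $x$ is at distance less than $\eta_0$ from a multiple of each of them. These multiples are all the same integer. Its modulus is less than $2^q$, so it is zero, which contradicts $|x|\ge\eta_0$.

The least common multiple of $q$ consecutive integers is divisible by that of $1,\dots,q$, which is at least $2^q$ for $q\ge7$ \cite{Nair}. Each of the $q+1$ consecutive values $d_h^0+q^2,\dots,d_h^0+q^2+q$ is taken by $d_h^0+K_h$ with probability at least $c/q$. Put $\eta=1/(8D^2\log N)$.

Fix $x$ with $\eta\le|x|\le2^{q-1}$. By \eqref{eq:lcm} with $B=D$, each $h\in\mathcal H$ satisfies
\begin{equation}\label{eq:goodx}
\langle x/(d_h^0+K_h)\rangle\ge\eta/D
\end{equation}
with probability at least $c/q$. Now fix $\theta\in[0,1]$ and $y$ with $1/\log N\le|y|\le2^{q-1}$. Apply \eqref{eq:lcm} with $B=D^2$ to the products $n(n+1)$ of adjacent values. For some adjacent values it gives $\langle y/n-y/(n+1)\rangle\ge8\eta$. Hence each $h\in\mathcal H$ satisfies
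\begin{equation}\label{eq:goody}
\big\langle y\{1/(d_h^0+K_h)+r_h\}+\theta\big\rangle\ge4\eta
\end{equation}
with probability at least $c/q$.

By independence and Chernoff's bound, each of \eqref{eq:goodx} and \eqref{eq:goody} holds for at least $cJ/q$ centers, except with probability $e^{-cJ/q}$. Take nets of mesh $\eta/(2D)$ in the ranges of $x$, $y$ and $\theta$. Their product has $e^{O(\log^2N)}$ points, so whp these counts hold at all net points simultaneously.

We pass to arbitrary $x,y,\theta$ using \eqref{eq:deg} and $w_{ij},s_i\le1$. For $\eta\le|x|\le2^{q-1}$ we obtain $\mathcal A(x)\ge cJ\eta^2/(qD^2)$. For $|x|<\eta$ and $1/\log N\le|y|\le2^{q-1}$ we obtain $\mathcal B(x,y)\ge cJ\eta^2/q$. Both bounds are at least $cD/\log^4N$, and $\rho$ is bounded away from zero. So \eqref{eq:L} holds with $\Lambda=2^{q-1}$, which proves part (b).

\subsection{Proof of Lemma \ref{le:md}}

Condition each coordinate of $Y$ to have modulus at most $d^{1/20}$. For every $r$, this changes probabilities by $O(N^{-r})$ and each fixed moment of a coordinate by $O(d^{-r})$. Let $\mathbf v$ be the random vector in the lemma. Then $\ell\mathbf v$ is a sum of $d$ independent vectors of size $O(d^{-2/5})$. Its mean is $o(1)$, and by regularity its covariance matrix is $I+o(1)$. A Taylor expansion gives, for each fixed vector $\mathbf u$,
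\[
\log E\exp(\ell^2\mathbf u\cdot\mathbf v)=\ell^2\{|\mathbf u|^2/2+o(1)\}+O(\ell^3d^{-1/5}).
\]
By the G\"artner--Ellis theorem \cite[Theorem~2.3.6]{DZ}, $\mathbf v$ satisfies the large deviation principle with speed $\ell^2=2\log N$ and rate function $|v|^2/2$. The infima of the rate over the interior and the closure of $\Gamma$ agree. The argument applies along any sequence of regular families and any convergent sequence of translations, which gives the uniformity.

\subsection{Proof of Lemma \ref{le:edges}}

Given $Y_i$, the number of arcs leaving $i$ is binomial with mean $N^{1-(1-\eps/t)^2+o(1)}$, a positive power of $N$. Chernoff's bound and a union bound give (a). Part (c) follows from (a) and (b), since a tree edge is the tree path between its endpoints.

For (b), let the \emph{core} consist of the points with $a_\circ\le a_j\le a_\circ+\eps/(8k\beta)$. For $1\le r\le k$, call $(i,j)$ an \emph{$r$-link} if $j$ is in the core and
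\begin{equation}\label{eq:link}
-r\eps/k<c_{ij}-\beta\min(a_i,a_\circ)-t<-(r-1)\eps/k .
\end{equation}
The middle expression equals $g_{ij}+\beta(a_i-a_\circ)_++\beta(a_j-a_\circ)-1/t$. Let $I_r$ be the open interval of length $\eps/(2k)$ with left endpoint $g_r=1/t-r\eps/k$. If $j$ is in the core, then \eqref{eq:link} holds when $g_{ij}+\beta(a_i-a_\circ)_+\in I_r$. If both points are in the core, it also holds when $g_{ij}\in I_r$. Put $\pi_0=N^{-a_\circ^2}$ and $\pi_1=N^{-g_r^2}$. Since $a_\circ^2+t^{-2}=1$, we have $N\pi_0\pi_1=N^{\eps'}$ for some $\eps'>0$.

\emph{Every point has an $r$-link to the core.} Whp all $a_i\le1+\eps$. Also
\[
\beta(1-a_\circ)=\frac\beta{t(t+\beta)}<\frac1{2t},
\]
so the interval $I_r-\beta(a_i-a_\circ)_+$ has its left endpoint in $(0,g_r]$. Given $Y_i$, the number of $r$-links $(i,j)$ is therefore binomial with mean at least $N^{\eps'-o(1)}$. A union bound proves the assertion.

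\emph{The $r$-links connect the core.} Say that a new observation $Y$ \emph{hits} a point $y$ if $Y$ is in the core and $g(y,Y)\in I_r$. By Lemma~\ref{le:md}, it hits each of $j$ given points with probability $\pi_0\pi_1^jN^{o(1)}$, for $j=1,2,3$. Let $S$ be a set of at most $1/\pi_1$ points and let $y'$ be a further point, all forming a regular family. Apply the inequality $\Pr(M>0)\ge(EM)^2/EM^2$ to the number of points of $S$ that are hit, and then to this number times the indicator that $y'$ is hit. We find that
\begin{align*}
\Pr(Y\text{ hits some point of }S)&\ge\pi_0\pi_1|S|\,N^{-o(1)},\\
\Pr(Y\text{ hits }y'\text{ and some point of }S)&\ge\pi_0\pi_1^2|S|\,N^{-o(1)}.
\end{align*}

Fix indices $i,i'$ and condition on their values, assumed to be in the core. Split the other indices into $\lceil2/\eps'\rceil+2$ blocks of nearly equal size, and reveal the blocks in turn. Start from $S=\{i\}$. At each stage replace $S$ by the points of the next block that hit some point of $S$, keeping at most $\lfloor1/\pi_1\rfloor$ of them. By the first bound, $|S|$ grows by a factor of at least $N^{\eps'/2}$ at each stage until it reaches $\lfloor1/\pi_1\rfloor$. By the second bound, the following block then contains a point that hits both $i'$ and a point of $S$. By Chernoff's bound each stage fails with probability at most $\exp(-N^{\eps'/2})$. A union bound over $i,i'$ proves connectivity.

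We finish by induction on $r$. By (b) for the earlier trees and the upper inequality in \eqref{eq:link}, no $r$-link belongs to an earlier tree. Any $i$ and $j$ are joined through the core by a path of $r$-links, so the $r$th tree exists. By the lower inequality in \eqref{eq:link}, all edges of this path satisfy the bound in (b). A path in a minimum spanning tree minimizes the longest edge among all available paths with the same endpoints. Hence the tree path satisfies the bound too.

\subsection{Proof of Lemma \ref{le:stars}}

A point satisfies the condition for being central with probability $N^{-(a_*+3\eps/\beta)^2+o(1)}$. An arc into a central point requires $g>1-5\eps$. Given a central point, the expected numbers of arcs entering and leaving it are thus at most $N^{10\eps-25\eps^2+o(1)}$ and $N^{2\eps+o(1)}$. Chernoff's bound gives (a). Since $\Pr(Y\in\mathcal R_h)=N^{-(1-2\eps)^2+o(1)}$, it also shows that whp each center has between $N^{3\eps}$ and $N^{4\eps}$ satellites.

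Call the centers and the outer points \emph{marked}. There are whp at most $N^{C\eps}$ of them. Reveal the indices of the centers, then their values, and then the indices of the satellites. The points not yet revealed are independent. Satellites have the original law conditioned on $\bigcup_h\mathcal R_h$, and their partners have the original law. Each unmarked point has the original law conditioned on an event of probability at least $1/2$.

\emph{Pairs of marked points.} By Lemma~\ref{le:md}, the partner of a satellite has $a>a_*/4$ with probability $N^{-a_*^2/16+o(1)}$. The event $g>1/2$ has probability at most $N^{-1/4+o(1)}$ for such a partner and another marked point. The same holds for two centers, before their values are revealed. For a satellite $v$ and another marked point $j$, the probability that $g_{vj}>1/2$ and $v\in\mathcal R_h$ for some $h\ne j$ is at most
\[
\sum_{h\ne j}\frac{\Pr\{Y\in\mathcal R_h,\ g(Y,Y_j)>1/2\}}{\Pr(Y\in\mathcal R_h)}\le JN^{-1/4+o(1)}.
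\]
For small $\eps$, a union bound shows that whp all outer points have $a\le a_*/4$, each satellite has one center, and $g\le1/2$ for all marked pairs other than a satellite and its center. Marked points have $\beta a\le t-1+4\eps$, so these pairs carry no arcs. For a satellite $v$ of $h$,
\[
t+\eps\le u_{vh}\le t+4\eps,\qquad u_{hv}\le1+\beta\eps<t-\eps .
\]
This proves (b)--(d) as far as marked points are concerned.

\emph{Unmarked points.} Now condition on all marked points. For outer points $v\ne v'$ and an unmarked point $j$, consider the four events
\[
j\to v;\qquad v\to j\text{ and }v'\to j;\qquad v\to j\text{ and }a_j<a_*;\qquad u_{vj}>t+\beta a_*/4 .
\]
By Lemma~\ref{le:md}, each has probability at most $N^{-\alpha+C\eps+o(1)}$, where $\alpha$ is, respectively,
\[
\Big(1+\frac{3(t-1)}4\Big)^2,\qquad\frac{t^2}{t^2-1/2},\qquad1+a_*^2,\qquad\Big(1+\frac{t-1}{4t}\Big)^2 .
\]
All four numbers exceed $1$, and there are at most $2N^{1+C\eps}$ choices of $(v,v',j)$. For small $\eps$, whp none of these events occurs. This completes (b)--(d).

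Finally, a satellite $v$ can fail to have its center as nearest point only if $u_{vj}>t+\eps$ for some unmarked $j$. This has conditional probability at most $N^{1-(1+\eps/t)^2+o(1)}=o(1)$. By Markov's inequality, each center is good with conditional probability $1-o(1)$, uniformly over the centers. A second application of Markov's inequality gives (e).

\section{Proof of Theorem \ref{th:rate}}\label{app:rate}

The upper bounds follow from Theorem~\ref{th:main}, Corollary~\ref{co:S} and Theorem~\ref{th:data}. For the lower bounds we show that one third moment is as large as Theorem~\ref{th:cum} permits, up to a factor $N^{o_p(1)}$.

Since $\sum_ib_i=0$, we have
\[
\sum_{i\ne j}(s_i+s_j)b_ib_j=-2\sum_is_ib_i^2,\qquad\sum_{i\ne j}b_ib_j=-V .
\]
Thus $\sum_{i,j}\tilde w_{ij}b_ib_j=\sum_{i,j}w_{ij}b_ib_j+O(1)$. Because $w_{ij}\le s_i\le1$,
\[
\sum_{i,j}w_{ij}b_ib_j=\sum_{i,j}w_{ij}s_is_j-2\bar s\sum_is_i^2+N\bar s^3\ge2\sum_Gw_{ij}^3-2N\bar s^2 .
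\]
By Theorem~\ref{th:data}(a), the right side is $N^{\vartheta+o_p(1)}$, and so are $\sigma_w^2$ and $\sigma_\df^2$. Lemma~\ref{le:rep} gives
\[
\E\{Z_w^R(Z_\df^R)^2\}\ge N^{-\vartheta/2+o_p(1)} .
\]
This moment is one third of a coefficient of the cubic form $\kappa_3$. All norms on cubic forms in two variables are equivalent, so
\begin{equation}\label{eq:k3}
\max_{|z|=1}|\kappa_3(z)|\ge N^{-\vartheta/2+o_p(1)},\qquad\beta_3\ge N^{-\vartheta+o_p(1)} .
\end{equation}

The polynomial $P_{m+1}$ has degree at most $3m+3$, and its homogeneous part of that degree is $(-i\kappa_3/6)^{m+1}/(m+1)!$. Consider the finite-dimensional space of signed measures whose Fourier transform is $e^{-|z|^2/2}$ times a polynomial of degree at most $3m+3$. On this space $\mu\mapsto\sup_K|\mu(K)|$ is a norm. By equivalence of norms and \eqref{eq:k3},
\[
\sup_K|\Psi_{m+1}(K)-\Psi_m(K)|\ge c_m\max_{|z|=1}|\kappa_3(z)|^{m+1}\ge N^{-(m+1)\vartheta/2+o_p(1)} .
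\]
The left side is at most $\Delta_m+\Delta_{m+1}$, and $\Delta_{m+1}\le N^{-(m+2)\vartheta/2+o_p(1)}$. This proves the lower bound for $\Delta_m$.

In Corollary~\ref{co:S}, the two functions of $u$ that multiply $\beta_3$ and $\beta_4$ are linearly independent. The supremum of the modulus of the correction term is therefore at least $c\beta_3$, which is at least $N^{-\vartheta+o_p(1)}$ by \eqref{eq:k3}. The remainder is at most $N^{-2\vartheta+o_p(1)}$. This proves the lower bound for $S_R$.

\end{document}
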